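# Global Convergence of the Undamped Hummel-Seebeck Method for Monotone Cubic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** The known convergence theorems for the Hummel-Seebeck method, applied to $0\in\Phi(z)+F(z)$, need a good starting point. We ask whether this is still necessary when $\Phi$ is a monotone polynomial map on $\mathbb R^n$ and $F$ is maximal monotone. If $\Phi$ has degree less than five and the solution set is nonempty and bounded, the method is well defined from every starting point and its iterates approach the solution set. No damping, regularization or gradient structure is needed. In a seminorm determined by the cubic part of $\Phi$, the error obeys a geometric bound with absolute constants. At a semistable solution the convergence is cubic. Global convergence fails in degree five, already for $n=1$. The error bound extends to an inexact version of the method with a small relative tolerance.

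**Keywords:** Variational inclusion, maximal monotone operator, Hummel-Seebeck method, global convergence, biquadratic form.

## 1 Introduction

This paper concerns the global behavior of an implicit iteration for the variational inclusion

$$0\in\Phi(z)+F(z),\tag{1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is smooth and $F:\mathbb R^n\rightrightarrows\mathbb R^n$. With $\zeta_k=z_{k+1}-z_k$, the Hummel-Seebeck (HS) method is

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)\zeta_k+F(z_{k+1}),\tag{2}$$

and its inexact version (iHS) is

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)\zeta_k+\omega_k+F(z_{k+1}).\tag{3}$$

Method (2) is due to Jean-Alexis [2], and its stability was studied in [3]. Cabuzel and Piétrus [4] placed it in a family of multipoint schemes, and Rashid [5] analyzed an extension. Burnet, Jean-Alexis and Piétrus [1] introduced (3). They proved local superquadratic or cubic convergence at solutions that are semistable in the sense of Bonnans [6], assuming that the subproblems have short solutions. All these results restrict the starting point.

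For monotone problems, global convergence of Newton-type methods is usually obtained by changing the iteration. Monteiro and Svaiter [7] add a proximal term and an extragradient step. The recent accelerated methods [8,9,10] also rely on regularized subproblems, and their global rates are sublinear. Nesterov [11] obtained global linear rates for regularized second-order methods that minimize convex quartic polynomials.

We ask instead **for which degrees of a monotone polynomial map $\Phi$ the unmodified iteration (2) converges globally, whatever the maximal monotone map $F$.** For problems with a nonempty bounded solution set, it does so in all degrees less than five (Theorem 1), and it can cycle in degree five (Proposition 3). The positive result is not shared by neighboring methods: Newton's method and the implicit midpoint scheme can both cycle on monotone cubic problems (Proposition 4).

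When $\Phi$ is cubic, (2) is a nonlinear proximal point iteration in the sense of Luque [12], whose kernel is half the cubic part of $\Phi$. Laude and Patrinos [13] study such iterations when the kernel is the gradient of a Legendre function. Here the kernel need not be a gradient. In that case the steps can grow, and convergence depends on the numerical value of the trapezoidal error constant: it fails if the factor $1/2$ in front of the kernel is replaced by $7/10$.

The proof constructs a Lyapunov function of two consecutive steps. Combining pairwise inequalities with a sum of squares is an idea familiar from performance estimation [14]. Our squares come from Calderón's theorem on biquadratic forms [15]. That theorem has no analogue in three-by-three variables [16], whereas three consecutive steps may span three dimensions. We therefore use two partial representations and connect them through the Saint-Venant compatibility identity.

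Each subproblem (2) is itself a cubic inclusion. Our rate thus describes the iteration and is not a complexity bound comparable with those of [7,8,9,10]. The constants have not been optimized.

Section 2 collects the algebra of monotone cubic maps. Section 3 treats the HS method. Section 4 treats the iHS method, compares related schemes and gives examples. We write $\|\cdot\|$ for Euclidean norms, $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb R^n$, and a dot for inner products in auxiliary spaces.

## 2 Definitions and Background Material

**Definition 1** *A solution $\bar z$ of (1) is semistable if there are $c_1,c_2>0$ such that $\xi\in\Phi(z)+F(z)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\xi\|$. A sequence converges cubically to $\bar z$ if it converges to $\bar z$ and $\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^3)$.*

Our standing assumption is:

(M) $\Phi$ is a polynomial map of degree at most three that is monotone on $\mathbb R^n$, and $F$ is maximal monotone.

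Allowing degree four adds nothing. Indeed, if $Q$ is the quartic part of a monotone map of degree at most four, then $\langle Q'(z)h,h\rangle$ is nonnegative and odd in $z$. So $Q'(z)$ is skew and $\langle Q(z),z\rangle=0$. Differentiating this identity gives $Q(z)-4Q(z)=0$.

We use the following standard facts [17, Chapter 12]. Adding a continuous monotone map on $\mathbb R^n$ to a maximal monotone map preserves maximality. In particular $\Phi+F$ has closed graph, and the solution set $Z$ of (1) is convex. If $Z$ is nonempty and bounded, there are $\rho,R>0$ such that

$$\emptyset\ne(\Phi+F)^{-1}(\xi)\subset\{z:\|z\|\le R\}\qquad\text{whenever }\|\xi\|\le\rho.\tag{4}$$

Let $C$ be the homogeneous cubic part of $\Phi$, and put

$$q(h)=\langle C(h),h\rangle,\qquad |h|_C=q(h)^{1/4},\qquad D(x,y)=\langle\Phi(y)-\Phi(x),y-x\rangle .$$

The map $C$ is monotone, because $C'(z)=\lim_{t\to\infty}t^{-2}\Phi'(tz)$. Hence $q\ge0$. Expanding $t\mapsto\Phi(x+t(y-x))$ gives

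$$\Phi(x)+\tfrac12\big(\Phi'(x)+\Phi'(y)\big)(y-x)=\Phi(y)+\tfrac12C(y-x).\tag{5}$$

Write $C(z)=\mathcal C(z,z,z)$ with $\mathcal C$ symmetric and trilinear, and define

$$s(z,z';h,h')=\tfrac12\big(\langle\mathcal C(z,z',h),h'\rangle+\langle\mathcal C(z,z',h'),h\rangle\big).$$

Then $s(z,z;h,h)=\frac13\langle C'(z)h,h\rangle\ge0$, and substitution verifies

$$\langle C(x),y\rangle=2s(x,x;x,y)-s(x,y;x,x),\tag{6}$$

$$s(x,x;u,y)+s(u,y;x,x)=s(x,u;x,y)+s(x,y;x,u).\tag{7}$$

Identity (7) is the Saint-Venant compatibility condition for the symmetric part of $C'$. We also set

$$p(a,b)=\tfrac12\big(s(a,a;a,b)+s(a,b;a,a)\big),\qquad r(a,b)=\tfrac12\big(s(a,a;a,b)-s(a,b;a,a)\big),$$

$$g(a,b)=\tfrac12\big(s(a,a;b,b)+s(b,b;a,a)\big).$$

Calderón's theorem [15] states that *a nonnegative real biquadratic form on $\mathbb R^m\times\mathbb R^2$ is a finite sum of squares of bilinear forms.* Given $a,b\in\mathbb R^n$, let $\Pi=\operatorname{span}\{a,b\}$. The theorem provides bilinear maps $v_1,v_2$ and a linear map $v_0$, with values in Euclidean spaces, such that

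$$s(z,z;h,h)=\|v_1(z,h)\|^2\qquad(z\in\Pi,\ h\in\mathbb R^n),$$

$$\tfrac13\langle\Phi'(z)h,h\rangle=\|v_2(z,h)+v_0(h)\|^2\qquad(z\in\mathbb R^n,\ h\in\Pi).\tag{8}$$

For (8), one first homogenizes in $z$. The leading part of (8) is $s(z,z;h,h)=\|v_2(z,h)\|^2$. Thus, for arguments in the domain of $v_j$ ($j=1,2$),

$$s(z,z';h,h')=\tfrac12\big(v_j(z,h)\cdot v_j(z',h')+v_j(z,h')\cdot v_j(z',h)\big).\tag{9}$$

We fix one such choice for each ordered pair $(a,b)$ and put

$$A_j=v_j(a,a),\quad B_j=v_j(b,b),\quad S_j=\tfrac12\big(v_j(a,b)+v_j(b,a)\big),\quad W_j=\tfrac12\big(v_j(a,b)-v_j(b,a)\big),$$

and $w_j=w_j(a,b)=\|W_j\|^2$. The numbers $w_1$ and $w_2$ may differ.

**Proposition 1** *Assume (M), and let $a,b,x\in\mathbb R^n$.*

*(i) The following quantities do not depend on $j$, and we omit the index in them:*

$$\|A\|^2=q(a),\quad\|B\|^2=q(b),\quad A\cdot S=p(a,b),\quad A\cdot W=r(a,b),$$

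$$B\cdot S=p(b,a),\quad B\cdot W=-r(b,a),\quad\|S\|^2+\|W\|^2=g(a,b),\quad S\cdot W.$$

*Moreover,*

$$A_j\cdot B_j=\|S_j\|^2+3\|W_j\|^2=g(a,b)+2w_j.\tag{10}$$

*(ii) The function $|\cdot|_C$ is a seminorm, and*

$$\langle C(a),b\rangle=p(a,b)+3r(a,b),\qquad|\langle C(a),b\rangle|\le2|a|_C^3|b|_C,\tag{11}$$

$$q(a+b)=q(a)+q(b)+4p(a,b)+4p(b,a)+6g(a,b),\tag{12}$$

$$g(a,b)+3.2\,r(a,b)\le2.28\,q(a)+0.25\,q(b).\tag{13}$$

*(iii) One has $D(x,x+a)\ge\frac14q(a)$ and*

$$3D(x,x+a)+3D(x+a,x+a+b)+2D(x,x+a+b)\ge\tfrac34q(a)+\tfrac34q(b)+\tfrac12q(a+b)+\tfrac{18}7w_2.\tag{14}$$

*Proof:* (i) The listed values follow from (9), as does $4S\cdot W=s(a,a;b,b)-s(b,b;a,a)$. Identity (7) with $x=a$ and $u=y=b$ reads

$$\|S_j+W_j\|^2+\|S_j-W_j\|^2=A_j\cdot B_j+(S_j+W_j)\cdot(S_j-W_j),$$

which is (10).

(ii) By (6), $\langle C(a),b\rangle=A\cdot(S+3W)$. The Cauchy-Schwarz inequality and (10) give, for real $\sigma,\tau$,

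$$\|\sigma S_j+\tau W_j\|\le\sqrt{\sigma^2+\tau^2/3}\;|a|_C|b|_C.\tag{15}$$

This proves (11). Expanding $q(a+tb)=\|A_j+2tS_j+t^2B_j\|^2$ gives (12). It also shows that the second derivative at $t=0$ is $12g(a,b)\ge0$. So $q$ is a convex quartic form, and its fourth root is a seminorm. The right side of (13) minus the left side equals $\|A_j-\frac12B_j\|^2+2\|W_j-0.8A_j\|^2$.

(iii) For $h\in\Pi$, let $e(x,h)=v_2(x+h/2,h)+v_0(h)$. Integrating (8) over a segment gives

$$D(x,x+h)=3\|e(x,h)\|^2+\tfrac14q(h).$$

The vectors $e_1=e(x,a)$, $e_2=e(x+a,b)$ and $e_3=e(x,a+b)$ satisfy $e_1+e_2-e_3=W_2$. Hence $9\|e_1\|^2+9\|e_2\|^2+6\|e_3\|^2\ge(\frac19+\frac19+\frac16)^{-1}w_2$, and (14) follows. $\square$

An example of a monotone cubic map that is not a gradient is

$$C_*(z)=(1+i\sqrt3)\,|z|^2z\qquad\text{on }\mathbb C=\mathbb R^2.$$

It is monotone because $\langle C_*'(z)h,h\rangle=\big(\sqrt3\operatorname{Re}(\overline zh)+\operatorname{Im}(\overline zh)\big)^2$, where the bar denotes complex conjugation.

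## 3 Convergence Analysis for the HS Method

The following theorem is our main result.

**Theorem 1** *Assume (M), and let $\bar z$ be a solution of (1).*

*(i) Every sequence satisfying (2) obeys*

$$|z_k-\bar z|_C\le10\,(0.999)^k\,|z_0-\bar z|_C\qquad(k\ge0).$$

*(ii) If the solution set $Z$ is bounded, then (2) has a solution $z_{k+1}$ for every $z_k\in\mathbb R^n$, and $\operatorname{dist}(z_k,Z)\to0$ for every sequence satisfying (2).*

*(iii) If $\bar z$ is semistable, then $Z=\{\bar z\}$, and every sequence satisfying (2) converges cubically to $\bar z$.*

If $q$ is positive definite, $|\cdot|_C$ is a norm. Then (i) is global linear convergence at a rate independent of $n$, $\Phi$ and $F$.

By (5), a step of (2) means that $-\frac12C(\zeta_k)\in\Phi(z_{k+1})+F(z_{k+1})$. The monotonicity of $F$ therefore gives, for all $k,l\ge0$,

$$\langle C(\zeta_l)-C(\zeta_k),\,z_{k+1}-z_{l+1}\rangle\ge2D(z_{l+1},z_{k+1}),\tag{16}$$

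$$\langle C(\zeta_k),\,\bar z-z_{k+1}\rangle\ge2D(\bar z,z_{k+1})\ge\tfrac12q(z_{k+1}-\bar z).\tag{17}$$

For consecutive indices, (16) yields

$$\tfrac32q(\zeta_{k+1})\le\langle C(\zeta_k),\zeta_{k+1}\rangle.\tag{18}$$

If $C$ is a gradient, then $r=0$, and (15) and (18) give the contraction $|\zeta_{k+1}|_C^3\le\frac23|\zeta_k|_C^3$. In general they give only the factor $\frac43$, and this factor is attained. To see this, take $\Phi=C_*$ and $F(z)=-\frac58-\frac{\sqrt3}4i(1+3z)$, with $\zeta_0=(3/4)^{1/3}e^{-i\pi/3}$, $z_1=-\frac12$ and $z_2=\frac12$.

We must therefore also compare iterates that are two steps apart. This brings in the term $\langle C(\zeta_k),\zeta_{k+1}+\zeta_{k+2}\rangle$, which involves three vectors. The next lemma bounds it by functions of consecutive pairs. For a pair $(a,b)$, define

$$\begin{aligned}U(a,b)={}&2.64\,q(a)+2.36\,q(b)-0.28\,A\cdot S-1.68\,A\cdot W+1.8\,B\cdot S-3.24\,B\cdot W\\&-0.5\,g(a,b)-1.04\,w_1+1.6\,w_2,\\[2pt]V(a,b)={}&\tfrac18q(a+b)+2g(a,b)-0.4\,p(a,b)-3.6\,r(a,b).\end{aligned}$$

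**Lemma 1** *Under (M), $\langle C(a),b+c\rangle\le U(a,b)+V(b,c)$ for all $a,b,c\in\mathbb R^n$.*

*Proof:* Use the maps $v_1,v_2$ chosen for $(a,b)$. Put $y=b+c$ and

$$X_1=v_1(a,y),\qquad Y_1=v_1(b,y),\qquad X_2=v_2(y,a),\qquad Y_2=v_2(y,b).$$

By (6) and (9),

$$\langle C(a),y\rangle-1.6\,r(a,y)=1.2\,A_1\cdot X_1-0.2\,A_2\cdot X_2.\tag{19}$$

Apply (7) with $(x,u)=(a,b)$, and then with $(x,u)=(b,a)$. Each time, the first and third terms can be evaluated with $v_1$, and the second and fourth with $v_2$. We obtain

$$(S_1+3W_1)\cdot X_1+(S_2-3W_2)\cdot X_2-A_1\cdot Y_1-A_2\cdot Y_2=0,$$

$$(S_1-3W_1)\cdot Y_1+(S_2+3W_2)\cdot Y_2-B_1\cdot X_1-B_2\cdot X_2=0.$$

Add these relations to the right side of (19), with weights $-0.2$ and $0.6$ respectively. The result is

$$\langle C(a),y\rangle=1.6\,r(a,y)+\sum_{j=1}^2\big(P_j\cdot X_j+2K_j\cdot Y_j\big)-4B_1\cdot Y_1-0.4\,B_2\cdot Y_2,$$

where

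$$P_1=\tfrac15(6A_1-3B_1-S_1-3W_1),\qquad K_1=\tfrac1{10}(A_1+20B_1+3S_1-9W_1),$$

$$P_2=\tfrac15(-A_2-3B_2-S_2+3W_2),\qquad K_2=\tfrac1{10}(A_2+2B_2+3S_2+9W_2).$$

We now use $P_j\cdot X_j\le\|P_j\|^2+\frac14\|X_j\|^2$ and $2K_j\cdot Y_j\le\|K_j\|^2+\|Y_j\|^2$. Since $\|X_1\|^2+\|X_2\|^2=2g(a,y)$, inequality (13) for the pair $(a,y)$ gives

$$1.6\,r(a,y)+\tfrac14\big(\|X_1\|^2+\|X_2\|^2\big)\le1.14\,q(a)+\tfrac18q(b+c).$$

Next, $Y_1=B_1+v_1(b,c)$ and $Y_2=B_2+v_2(c,b)$, where

$$B_1\cdot v_1(b,c)=p(b,c)+r(b,c),\qquad B_2\cdot v_2(c,b)=p(b,c)-r(b,c).$$

Therefore

$$\|Y_1\|^2+\|Y_2\|^2-4B_1\cdot Y_1-0.4\,B_2\cdot Y_2=-2.4\,q(b)+2g(b,c)-0.4\,p(b,c)-3.6\,r(b,c).$$

Together these give

$$\langle C(a),y\rangle\le1.14\,q(a)-2.4\,q(b)+\sum_{j=1}^2\big(\|P_j\|^2+\|K_j\|^2\big)+V(b,c).\tag{20}$$

Expand the four squares, substituting $\|S_j\|^2=g-w_j$ and $A_j\cdot B_j=g+2w_j$ with $g=g(a,b)$. The coefficients are as follows.

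| | $q(a)$ | $q(b)$ | $A\cdot S$ | $A\cdot W$ | $B\cdot S$ | $B\cdot W$ | $S\cdot W$ | $g$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $P_1\cdot P_1$ | 1.44 | 0.36 | −0.48 | −1.44 | 0.24 | 0.72 | 0.24 | −1.40 | −2.56 | 0 |
| $K_1\cdot K_1$ | 0.01 | 4 | 0.06 | −0.18 | 1.20 | −3.60 | −0.54 | 0.49 | 1.52 | 0 |
| $P_2\cdot P_2$ | 0.04 | 0.36 | 0.08 | −0.24 | 0.24 | −0.72 | −0.24 | 0.28 | 0 | 0.80 |
| $K_2\cdot K_2$ | 0.01 | 0.04 | 0.06 | 0.18 | 0.12 | 0.36 | 0.54 | 0.13 | 0 | 0.80 |

Summing the rows shows that the right side of (20) is $U(a,b)+V(b,c)$. $\square$

For $x,a,b,c\in\mathbb R^n$, let

$$\begin{aligned}\Delta(x;a,b,c)={}&\tfrac32\langle C(a)-C(b),b\rangle+\tfrac32\langle C(b)-C(c),c\rangle+\langle C(a)-C(c),b+c\rangle\\&-3D(x,x+b)-3D(x+b,x+b+c)-2D(x,x+b+c).\end{aligned}$$

Along an HS sequence, three instances of (16) with weights $\frac32,\frac32,1$ give

$$\Delta_k:=\Delta(z_{k+1};\zeta_k,\zeta_{k+1},\zeta_{k+2})\ge0.$$

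**Proposition 2** *Under (M), there is a function $E:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for all $x,a,b,c$,*

$$0.225\,\big(q(a)+q(b)\big)\le E(a,b)\le6.25\,\big(q(a)+q(b)\big),\tag{21}$$

$$E(b,c)\le E(a,b)-0.025\,\big(q(a)+q(b)\big)-0.01\,q(c)-\Delta(x;a,b,c).\tag{22}$$

*Proof:* Define

$$\begin{aligned}H(a,b)&=\tfrac32\langle C(a),b\rangle+U(a,b),\\G(a,b)&=\tfrac94q(a)+\tfrac{13}4q(b)-\tfrac32\langle C(a),b\rangle+\langle C(b),a\rangle+\tfrac12q(a+b)+2.56\,w_2-V(a,b).\end{aligned}$$

Lemma 1, inequality (14) for the pair $(b,c)$, and $\frac{18}7>2.56$ give

$$\Delta(x;a,b,c)\le H(a,b)-G(b,c).\tag{23}$$

We next compare $G$ and $H$ at the same pair $(a,b)$. By (11) and (12), their coefficients are:

| | $q(a)$ | $q(b)$ | $A\cdot S$ | $A\cdot W$ | $B\cdot S$ | $B\cdot W$ | $g$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|---|---|---|
| $G$ | 2.625 | 3.625 | 0.40 | −0.90 | 2.5 | −3 | 0.25 | 0 | 2.56 |
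| $H$ | 2.64 | 2.36 | 1.22 | 2.82 | 1.8 | −3.24 | −0.50 | −1.04 | 1.60 |
| $G-H$ | −0.015 | 1.265 | −0.82 | −3.72 | 0.7 | 0.24 | 0.75 | 1.04 | 0.96 |

Both $w_1$ and $w_2$ have positive coefficients in the last row. We may therefore replace both by the smaller one, $w$, and work in the corresponding representation only. By (10),

$$0.75g+2w=1.1\|S\|^2+3.8\|W\|^2-0.35\,A\cdot B.$$

Completing the squares in $S$ and $W$ gives

$$G-H\ge-0.015\|A\|^2+1.265\|B\|^2-0.35\,A\cdot B-\frac{\|0.41A-0.35B\|^2}{1.1}-\frac{\|1.86A-0.12B\|^2}{3.8}.$$

After expansion, the coefficients of $\|A\|^2$, $\|B\|^2$ and $A\cdot B$ on the right are $-1.078\ldots$, $1.149\ldots$ and $0.028\ldots$. Since $A\cdot B\ge0$ by (10),

$$G(a,b)\ge H(a,b)-1.08\,q(a)+1.14\,q(b).\tag{24}$$

Put $E(a,b)=H(a,b)+0.025\,q(a)+1.13\,q(b)$. Then (22) follows from (23) and from (24) applied to $(b,c)$.

To prove (21), write $\alpha=|a|_C$ and $\beta=|b|_C$. By (15),

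$$|A\cdot(1.22S+2.82W)|\le2.04\,\alpha^3\beta,\qquad|B\cdot(1.8S-3.24W)|\le2.6\,\alpha\beta^3.$$

The number $-0.5g-1.04w_1+1.6w_2$ lies between $-0.5\|S_1\|^2-1.54w_1$ and $1.1w_2$. By (10), its absolute value is at most $0.52\,\alpha^2\beta^2$. Young's inequality now gives

$$|H(a,b)-2.64\,q(a)-2.36\,q(b)|\le2.44\,q(a)+2.72\,q(b),$$

which implies (21). $\square$

*Proof of Theorem 1:* (i) Write $q_k=q(\zeta_k)$ and $E_k=E(\zeta_k,\zeta_{k+1})$. Since $\Delta_k\ge0$, Proposition 2 gives

$$E_{k+1}\le\Big(1-\frac{0.025}{6.25}\Big)E_k=0.996\,E_k.$$

By (11), (17) and (18),

$$|z_{k+1}-\bar z|_C^3\le4|\zeta_k|_C^3,\qquad|\zeta_1|_C^3\le\tfrac43|\zeta_0|_C^3.$$

Inequality (17) also gives $q_0\le\langle C(\zeta_0),\bar z-z_0\rangle$, so $|\zeta_0|_C\le2|z_0-\bar z|_C$. In particular,

$$q(z_{k+1}-\bar z)\le6.4\,q_k,\qquad q_1\le1.5\,q_0,\qquad q_0\le17\,q(z_0-\bar z).\tag{25}$$

Combining these bounds with (21), we find

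$$q(z_{k+1}-\bar z)\le\frac{6.4\times6.25\times2.5\times17}{0.225}\,(0.996)^kq(z_0-\bar z)\le(9.4)^4(0.996)^kq(z_0-\bar z).$$

Since $0.996\le(0.999)^4$, this proves (i).

(ii) Fix $x\in\mathbb R^n$, and take $\rho,R$ from (4). The map $\Phi+F+\frac12C(\cdot-x)$ is maximal monotone. For each $0<\varepsilon\le1$, Minty's theorem gives a point $y=y_\varepsilon$ with

$$-\tfrac12C(y-x)-\varepsilon y\in\Phi(y)+F(y).$$

Choose $\xi$ with $\|\xi\|=\rho$ and $\langle\xi,y\rangle=\rho\|y\|$, and choose $u\in(\Phi+F)^{-1}(\xi)$. With $t=|y-x|_C$, monotonicity and (11) give

$$\rho\|y\|\le\langle\xi,u\rangle+\varepsilon\langle y,u-y\rangle+\tfrac12\langle C(y-x),u-y\rangle\le\rho R+\tfrac14R^2+t^3|u-x|_C-\tfrac12t^4.$$

The right side is bounded above uniformly for $t\ge0$ and $\|u\|\le R$. So $(y_\varepsilon)$ is bounded, and any cluster point as $\varepsilon\to0$ solves (2) with $z_k=x$.

For any HS sequence, $q_k\to0$, and hence $C(\zeta_k)\to0$ by (11). By (4) the sequence is bounded. Since $\Phi+F$ has closed graph, all its cluster points lie in $Z$.

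(iii) A semistable solution is isolated in the convex set $Z$. Thus $Z=\{\bar z\}$, and $z_k\to\bar z$ by (ii). For large $k$, Definition 1 gives

$$\|z_{k+1}-\bar z\|\le\tfrac12c_2\|C(\zeta_k)\|=O\big(\|z_{k+1}-\bar z\|^3+\|z_k-\bar z\|^3\big).$$

The first term on the right can be absorbed into the left side. $\square$

The restriction on the degree is sharp.

**Proposition 3** *Let $n=1$, let $\Phi(z)=25z-\frac{40}3z^3+\frac{16}5z^5$, and let $F$ be the normal cone map of $[-1,1]$. Then $\Phi$ is monotone, and (1) has the unique solution $0$, which is semistable. The only HS sequence starting at $z_0=-1$ is $z_k=(-1)^{k+1}$.*

*Proof:* Since $\Phi'(z)=(5-4z^2)^2$, the map $\Phi$ is strictly increasing and $\Phi'(0)>0$. This gives the assertions on (1). The subproblem at $-1$ is

$$0\in\tfrac12\varphi(t)-\tfrac{223}{15}+F(t),\qquad\varphi(t)=(1+t)\big(1+(5-4t^2)^2\big).$$

We have $\varphi\le26$ on $[-1,0]$ and $\varphi\le2(1+3.04^2)<21$ on $[0.7,1]$. On $[0,0.7]$,

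$$\varphi''(t)=-80+t(-240+192t+320t^2)<0.$$

As $\varphi(\frac14)=\frac{1885}{64}$ and $\varphi'(\frac14)=-\frac3{16}$, the tangent at $\frac14$ gives $\varphi\le29.5$ on that interval.

Hence $\frac12\varphi<\frac{223}{15}$ on all of $[-1,1]$, and the only solution of the subproblem is $t=1$. By symmetry, the only successor of $1$ is $-1$. $\square$

## 4 Convergence Analysis for the iHS Method

The decrease in (22) is large enough to absorb small perturbations.

**Theorem 2** *Assume (M), and let $\bar z$ be a solution of (1). Let $(z_k)$ satisfy (3) with*

$$|\langle\omega_k,h\rangle|\le\delta\,|\zeta_k|_C^3\,|h|_C\qquad(h\in\mathbb R^n,\ k\ge0),\tag{26}$$

*where $\delta=1/800$. Then $|z_k-\bar z|_C\le10\,(0.9994)^k|z_0-\bar z|_C$ for all $k$. If $Z$ is bounded, then $\operatorname{dist}(z_k,Z)\to0$. If $\bar z$ is semistable, then $(z_k)$ converges cubically to $\bar z$.*

*Proof:* Inequalities (16) and (17) hold with each $C(\zeta_k)$ replaced by $u_k=C(\zeta_k)+2\omega_k$. Writing $a,b,c$ for $\zeta_k,\zeta_{k+1},\zeta_{k+2}$, we get

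$$\Delta_k\ge-2\langle\omega_k,\tfrac52b+c\rangle-3\langle\omega_{k+1},c-b\rangle+2\langle\omega_{k+2},b+\tfrac52c\rangle.$$

By (26) and Young's inequality,

$$\Delta_k\ge-2\delta\big(\tfrac{21}8q_k+\tfrac72q_{k+1}+\tfrac{31}8q_{k+2}\big)\ge-0.01\,(q_k+q_{k+1}+q_{k+2}).$$

Proposition 2 then gives $E_{k+1}\le E_k-0.015\,(q_k+q_{k+1})\le0.9976\,E_k$.

We also have $|\langle u_k,h\rangle|\le(2+2\delta)|\zeta_k|_C^3|h|_C$ and $\langle u_k,\zeta_k\rangle\ge(1-2\delta)q_k$. The estimates preceding (25) therefore become

$$|z_{k+1}-\bar z|_C^3\le(4+4\delta)|\zeta_k|_C^3,\qquad|\zeta_1|_C^3\le\frac{4+4\delta}{3-4\delta}|\zeta_0|_C^3,\qquad|\zeta_0|_C\le\frac{2+2\delta}{1-2\delta}|z_0-\bar z|_C.$$

For $\delta=1/800$ they still imply (25). Since $0.9976\le(0.9994)^4$, the error bound follows as before.

Finally, $-\frac12u_k\in\Phi(z_{k+1})+F(z_{k+1})$ and $\|u_k\|=O(|\zeta_k|_C^3)$. The last two assertions follow as in Theorem 1. $\square$

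It is natural to compare (2) with the multipoint schemes of [4],

$$0\in\Phi(z_k)+\sum_{i=1}^Na_i\Phi'(z_k+\beta_i\zeta_k)\zeta_k+F(z_{k+1}),\qquad\sum_ia_i=1,\quad\sum_ia_i\beta_i=\tfrac12.$$

For cubic $\Phi$ they take the form

$$0\in\Phi(z_{k+1})+\theta\,C(\zeta_k)+F(z_{k+1}),\qquad\theta=3\sum_ia_i\beta_i^2-1.\tag{27}$$

The HS method has $\theta=\frac12$, and the midpoint scheme has $\theta=-\frac14$.

**Proposition 4** *Theorem 1 holds for (27) whenever $0<\theta\le\frac12$. On the other hand, each of the following methods has a nonconstant periodic orbit on some problem that satisfies (M) and has a semistable solution:*

*(a) the scheme (27) with $\theta=\frac7{10}$;*

*(b) the midpoint scheme;*

*(c) Newton's method $0\in\Phi(z_k)+\Phi'(z_k)\zeta_k+F(z_{k+1})$.*

*Along these orbits every subproblem has exactly one solution.*

*Proof:* For $0<\theta\le\frac12$, inequalities (16) and (17) hold with $2D$ replaced by $D/\theta\ge2D$. So the proof of Theorem 1 applies, with $\theta C$ in place of $\frac12C$ in parts (ii) and (iii).

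For (a) and (c), take $\Phi=C_*$ and $F(z)=mz$, where respectively

$$m=-(1+i\sqrt3)\big(\tfrac{12}5+\tfrac75i\big)\qquad\text{and}\qquad m=-(1+i\sqrt3)(1+2i).$$

In both cases $\operatorname{Re}m>0$. The problem and its subproblems are therefore strongly monotone, and $0$ is a semistable solution. Substitution shows that the successor of $1$ is $i$. By rotational symmetry the orbit is $z_k=i^k$.

For (b), take $n=1$, $\Phi(z)=z^3$ and $F(z)=z$. The subproblem at $-1$ is $\frac14(y-1)(3y^2+1)=0$, so the orbit alternates between $-1$ and $1$. $\square$

Example (a) is an iHS sequence with $\omega_k=\frac15C(\zeta_k)$. By (11), Theorem 2 is therefore false for $\delta=\frac25$. Thus the condition $\|\omega_k\|=O(\|\zeta_k\|^3)$, which suffices for the local theory of [1], does not suffice globally.

We end with two classes of examples. First, consider the program

$$\text{minimize }f(x)\quad\text{subject to}\quad\psi(x)=0,\quad\chi(x)\le0,$$

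where $f$ is a convex polynomial of degree at most four, $\psi$ is affine, and the components of $\chi$ are convex quadratics. Let $L$ be the Lagrangian. The Karush-Kuhn-Tucker system is (1) with $z=(x,\lambda,\mu)$, $\Phi=(\nabla_xL,-\psi,-\chi)$, and $F$ the normal cone map of $\{\mu\ge0\}$.

This $\Phi$ need not be monotone outside the domain of $F$. However, with $\Phi_0=(\nabla f,0,0)$, the difference $\Phi-\Phi_0$ has degree at most two. By (5) it can be moved into $F$ without changing the HS iterates, and the pair $(\Phi_0,\Phi-\Phi_0+F)$ satisfies (M). So, if the set of Karush-Kuhn-Tucker points is nonempty and bounded, the HS iterates exist and approach it from every primal-dual starting point. The multipliers need not be unique.

Second, on $\mathbb C^d$ let $\Phi(u)_j=(1+i\gamma)|u_j|^2u_j$ with $|\gamma|\le\sqrt3$, and let $F$ be affine and monotone. Such systems arise from implicit time steps for the discretized complex Ginzburg-Landau equation, in the parameter range where its nonlinearity is monotone [18]. For $\gamma\neq0$ the map $\Phi$ is not a gradient. Here $|\cdot|_C$ is the $\ell^4$ norm, and (1) has a unique solution $\bar u$ by Proposition 1(iii) and coercivity. Theorem 1 gives

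$$\|u_k-\bar u\|_4\le10\,(0.999)^k\|u_0-\bar u\|_4$$

for every starting point, independently of $d$ and $F$.
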